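\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\depth}{depth}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Global optimization of functions with low effective dimensionality over convex bodies: the worst-case embedding dimension up to logarithmic factors}
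\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization, over an arbitrary convex body $\X\subset\R^D$, of functions that vary only along an unknown and arbitrarily oriented subspace of dimension $d_e$. We ask how large a random affine subspace must be if its feasible part is to reach the best $e^{-L}$ fraction of $\X$, measured by volume, where $L\ge1$. We show that one Gaussian embedding, matched to the barycentre and covariance of $\X$, does so with probability at least $1-e^{-L}$ in dimension $O(d_e\log^5D+L^2\log^3D)$. It then solves the problem exactly, unless the minimizers lie in an exceptional set of relative volume less than $e^{-L}$. In the worst case over $\X$, this dimension is optimal up to logarithmic factors among all embeddings that do not depend on the objective: at least a constant times $\min\{D,\,d_e+L^2/\log(2L)\}$ dimensions are needed. We also prove that some dependence on the ambient dimension is unavoidable, even under $D\,\mathrm{polylog}(D)$ linear inequality constraints, unless the embedding dimension is exponential in $L$.
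\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the constrained global optimization problem
\begin{equation}\tag{P}\label{P}
f^*:=\min_{x\in\X} f(x),
\end{equation}
where $f:\R^D\to\R$ is continuous and $\X\subset\R^D$ is a convex body, that is, a compact convex set with non-empty interior. The objective has \emph{low effective dimensionality}: it depends on $x$ only through the projection of $x$ onto an unknown subspace $\T$ of dimension $d_e$.

A random embedding method replaces \eqref{P} by the reduced problem
\begin{equation}\tag{RP$\X$}\label{RP}
\min_{y\in\R^d} f(Ay+p)\quad\text{subject to}\quad Ay+p\in\X,
\end{equation}
where $A\in\R^{D\times d}$ and $p\in\R^D$ are drawn without looking at $f$. We refer to $E=p+\range(A)$ as the embedding. In the terminology of Cartis, Massart and Otemissov \cite{CMO1}, \eqref{RP} is \emph{successful} if its minimum is $f^*$, and \emph{$\epsilon$-successful} if its minimum is at most $f^*+\epsilon$. Without constraints, $d=d_e$ is enough for success \cite{Wang}. Our question is how many more dimensions the constraints can cost.

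The answer must involve more than $d_e$. Take $\X=[-1,1]^D$ and $f(x)=-\ip{\sigma}{x}$, with $\sigma$ a uniformly random sign vector. Then $d_e=1$ and the only minimizer is $\sigma$. A $d$-dimensional affine subspace contains at most $2^d$ vertices of the box, so the success probability is at most $2^{d-D}$. A small part of $\X$ must therefore be given up, and we measure that part by $\mu$, the uniform probability measure on $\X$.

\begin{definition}\label{def:cover}
The \emph{represented set} of an embedding $E$ is
\[
\cR(E):=\{x\in\X:\ x-x'\in\T^\perp\text{ for some }x'\in E\cap\X\}.
\]
For $L\ge1$, we call $E$ \emph{$L$-covering} (for $\T$) if $\mu(\X\setminus\cR(E))<e^{-L}$.
\end{definition}

Every value that $f$ takes on $\cR(E)$ is attained in \eqref{RP}. The reduced problem is thus successful whenever a minimizer lies in $\cR(E)$. If $E$ is $L$-covering, the reduced minimum is also no larger than the $e^{-L}$-quantile of $f$, a level that uniform random search may need about $e^L$ samples to reach. We show that, in the worst case over convex bodies, the dimension needed for an $L$-covering embedding is $\min\{D,d_e+L^2\}$ up to factors polylogarithmic in $D$.

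\paragraph{Related literature.}
Gaussian embeddings for this class of objectives were introduced by Wang et al.\ \cite{Wang}. Cartis and Otemissov \cite{CO} analysed them for unconstrained problems and obtained bounds that do not involve $D$. Letham et al.\ \cite{Letham} proposed the feasible formulation \eqref{RP} on the box, and estimated by simulation its probability of success for a randomly placed minimizer. Definition~\ref{def:cover} follows their idea of averaging over the position of the minimizer.

The closest work, and our starting point, is \cite{CMO1}. For the box, a coordinate-aligned $\T$, $p=0$ and fixed $d\ge d_e$, it bounds the success probability from below by a quantity of order $D^{-d_e}(\log D)^{(d-1)/2}$. For a general $\T$, the explicit lower bound on $\epsilon$-success in \cite[Section 3.3]{CMO1} is at least exponentially small in $D$. The same authors later treated general domains by conic integral geometry \cite{CMO2}. There, for fixed $d$, the bound is again exponentially small in $D$, and low effective dimensionality is exploited for unconstrained problems. The hashing embeddings of Nayebi et al.\ \cite{Nayebi} and Papenmeier et al.\ \cite{BAxUS} succeed with constant probability in dimension $O(d_e^2)$, again for the box and an aligned $\T$.

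Other lines of work learn $\T$ from gradients \cite{CLMO}, or use random sections in first-order methods. Poirion et al.\ \cite{PPT} do the latter on smooth strongly convex sets, and point out the difficulty caused by corners. The corners of the box are also behind the hardness of recovering ridge functions \cite{DM}. We know of no earlier guarantee for \eqref{RP} that covers arbitrary convex constraints and effective subspaces with polylogarithmic dependence on $D$.

Our upper bounds rest on Gordon's escape theorem \cite{Gordon} and on deep results about isotropic convex bodies, due to Eldan and Lehec \cite{EL}, Klartag \cite{Klartag}, Klartag and Lehec \cite{KL}, and Bizeul and Klartag \cite{BK}. Our lower bounds use random polytopes, an approach that goes back to Gluskin \cite{Gluskin1}.

\paragraph{Our contributions.}
We draw the columns of $A$ from the centred Gaussian distribution with the covariance of $\X$, and place $p$ at the barycentre of $\X$. Our main result (Theorem~\ref{thm:main}) is that, for every convex body, every $\T$ and every $L\ge1$, this embedding is $L$-covering with probability at least $1-e^{-L}$ once
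\[
d\ge C\,(d_e\log^5D+L^2\log^3D).
\]
The main new step is a geometric estimate (Lemma~\ref{lem:bary}). In isotropic position, a typical point of $\X$ has norm of order $\sqrt D$. We show that the slice through that point parallel to $\T^\perp$ nevertheless has its barycentre within $(\sqrt{d_e}+L)\,\mathrm{polylog}(D)$ of the origin, except with probability $e^{-L}$.

We also give a guarantee for one prescribed minimizer whose half-space depth along $\T$ is at least $e^{-L}$ (Theorem~\ref{thm:depth}). Success with constant probability then needs only $d=O(d_e+L^2\log^2D)$, or $d=O(d_e+L^2\log m)$ if $\X$ is a polytope with $m$ facets.

Two lower bounds complement these results. They hold for every distribution of embeddings, including those tailored to $\X$, and they use objectives with $d_e=1$. Theorem~\ref{thm:quad} shows that the square of $L$ is necessary, up to a factor $\log L$. Theorem~\ref{thm:logD} shows that, already for polytopes with $D\,\mathrm{polylog}(D)$ facets, an embedding dimension independent of $D$ must be exponential in $L$. Dependence on the ambient dimension was found in \cite{CMO1} for Gaussian embeddings in the box. Under general linear constraints, no change of embedding removes it at polynomial cost.

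\paragraph{Paper outline.}
Section~\ref{sec:prelim} sets up the geometry and defines the embedding. Section~\ref{sec:upper} proves the upper bounds and applies them to the X-REGO algorithm of \cite{CMO1}. Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:tools} states the results that we quote, and Appendices~\ref{app:quad} and~\ref{app:logD} contain the two hard constructions.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $P_\V$ for the orthogonal projector onto a subspace $\V$. The $k$-dimensional volume is $\vol_k$. The volume $\omega_k$ of the unit ball of $\R^k$ satisfies $\omega_k\le\min\{2^k,(2\pi e/k)^{k/2}\}$. The barycentre and covariance of a compact convex set are those of the uniform measure on it, taken within its affine hull. The gauge of a convex set $K\ni0$ is $\|v\|_K=\inf\{s>0:v\in sK\}$. The letter $g$ denotes a standard Gaussian vector, and a Gaussian matrix has independent standard normal entries. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

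\section{Preliminaries}\label{sec:prelim}

\subsection{Effective subspaces, fibres and depth}

The following assumption is in force throughout.

\begin{assump}\label{ass}
The set $\X\subset\R^D$ is a convex body, $D\ge3$, and $\T$ is a linear subspace of dimension $1\le d_e<D$. The objective $f$ is continuous and satisfies $f(x)=f(P_\T x)$ for all $x$.
\end{assump}

The \emph{fibre} through $x\in\X$ is the compact convex set
\[
G(x):=\X\cap(x+\T^\perp).
\]
The objective is constant on each fibre, and $x\in\cR(E)$ exactly when $E$ meets $G(x)$. To say how central a fibre is, we use Tukey's half-space depth \cite{Tukey} with normals restricted to $\T$.

\begin{definition}
The \emph{depth} of $x^*\in\X$ along $\T$ is
\[
\depth_\T(x^*):=\inf_{\theta\in\T\setminus\{0\}}\mu\{x:\ip{\theta}{x-x^*}\ge0\}.
\]
\end{definition}

The next lemma translates Definition~\ref{def:cover} into guarantees for \eqref{RP}.

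\begin{lemma}\label{lem:meaning}
Let $E$ be $L$-covering for $\T$. The following hold for every $f$ as in Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If $\mu\{f\le q\}\ge e^{-L}$, then the minimum of \eqref{RP} is at most $q$.
\item[(b)] If \eqref{P} has a global minimizer $x^*$ with $\depth_\T(x^*)\ge e^{-L}$, then \eqref{RP} is successful.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the set $\{f\le q\}$ is too large to avoid $\cR(E)$. In (b), suppose that $x^*\notin\cR(E)$. Then $P_\T x^*$ is strictly separated from the non-empty compact convex set $P_\T(E\cap\X)$. Hence some half-space $\{\ip{\theta}{x-x^*}\ge0\}$ with $0\ne\theta\in\T$ is disjoint from $\cR(E)$. It has measure at least $e^{-L}$, a contradiction.
\end{proof}

\subsection{Gaussian embeddings matched to the domain}\label{sec:matched}

\begin{definition}\label{def:matched}
Let $p$ and $\Sigma$ be the barycentre and covariance of $\X$. The \emph{matched embedding} with $d$ columns is $E=p+\range(A)$, where $A=\Sigma^{1/2}\Gamma$ and $\Gamma$ is a $D\times d$ Gaussian matrix.
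\end{definition}

On the box this is the embedding of \cite{CMO1} with $p=0$.

A convex body is \emph{isotropic} if its barycentre is $0$ and its covariance is the identity. The substitution $x=p+\Sigma^{1/2}x'$ makes $\X$ isotropic, and replaces $\T$ by $\Sigma^{1/2}\T$ and $E$ by $\range(\Gamma)$. It maps fibres to fibres, and it preserves relative volumes, depths and the number of facets. In the proofs of Section~\ref{sec:upper} we may therefore take $\X$ isotropic and $E=\range(\Gamma)$.

\section{Bounding the success probability of the reduced problem}\label{sec:upper}

We first show that a Gaussian subspace meets any convex set that is wide, in most directions, around a point near the origin. We then find such a point in a fibre of given depth, and finally in almost every fibre. In this section $\ell$ denotes either of
\begin{equation}\label{eq:ell}
\ell=\log D\quad\text{(any $\X$)},\qquad \ell=\sqrt{\log m}\quad\text{($\X$ a polytope with $m$ facets)}.
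\end{equation}

\subsection{A sufficient condition for meeting a fibre}

As in \cite{CMO2}, the question is whether a random subspace meets the cone generated by the target. We answer it by estimating the Gaussian width of the polar cone, as in the classical low-$M^*$ estimate \cite{Gordon}.

\begin{lemma}\label{lem:hit}
Let $G\subset\R^D$ be compact and convex, and let $b\in G$. Let $\V$ be a subspace of codimension $n$ on which $\|\cdot\|_{G-b}$ is finite. If $t\ge0$ and
\[
\sqrt d\ge 1+\sqrt n+|b|\,\E\|P_\V g\|_{G-b}+t,
\]
then a $D\times d$ Gaussian matrix $\Gamma$ satisfies $\prob[\range(\Gamma)\cap G=\emptyset]\le e^{-t^2/2}$.
\end{lemma}

\begin{proof}
Let $S$ be the set of unit vectors $u$ with $\ip{u}{x}\le0$ for all $x\in G$. If $\range(\Gamma)$ misses $G$, separating the two sets gives a point of $S\cap\ker(\Gamma^T)$. We may thus assume that $S$ is non-empty.

Let $u\in S$, $v\in\V$ and $s>\|v\|_{G-b}$. Then $b+v/s\in G$, so $\ip{u}{v}\le-s\ip{u}{b}\le s|b|$. Hence $\ip{u}{v}\le|b|\,\|v\|_{G-b}$, and
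\[
\E\sup_{u\in S}\ip{u}{g}\le\E|P_{\V^\perp}g|+|b|\,\E\|P_\V g\|_{G-b}\le\sqrt n+|b|\,\E\|P_\V g\|_{G-b}.
\]
Theorem~\ref{thm:gordon} completes the proof.
\end{proof}

A fibre or cap of $\X$ may be extremely thin in some directions. The next lemma bounds the number of such directions in terms of its volume.

\begin{lemma}\label{lem:thin}
Let $\X$ be isotropic and let $\T_0$ be a subspace of dimension $0\le k<D$. Let $K\subseteq\X$ be a compact convex subset of a translate of $\T_0^\perp$, with barycentre $b$. Suppose that $\vol_{D-k}(K)\ge e^{-H}\vol_D(\X)$, where $H\ge1$. Then $\|\cdot\|_{\X-b}$ is finite on $\T_0^\perp$, and there is a subspace $\V_0\subseteq\T_0^\perp$, of codimension at most $C(k+H)$ in $\R^D$, such that
\[
\E\|P_\V g\|_{\X-b}\le C\ell\quad\text{for every subspace }\V\subseteq\V_0.
\]
\end{lemma}

\begin{proof}
The gauge is finite on $\T_0^\perp$ because $b$ is an interior point of $K$ relative to $b+\T_0^\perp$.

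Let $\Lambda$ be the covariance of $K$. Set $\alpha=1/(eC_0\sqrt{4\pi e})$, with $C_0\ge1$ from Theorem~\ref{thm:slicing}. Let $\mathcal F\subseteq\T_0^\perp$ be spanned by the eigenvectors of $\Lambda$ in $\T_0^\perp$ with eigenvalue less than $\alpha^2$, and let $j=\dim\mathcal F$. Suppose that $j\ge1$. By Markov's inequality, at least half of $K$ satisfies $|P_{\mathcal F}(x-b)|\le\alpha\sqrt{2j}$. By Theorem~\ref{thm:slicing}, every section of $\X$ parallel to $(\T_0\oplus\mathcal F)^\perp$ has volume at most $C_0^{k+j}\vol_D(\X)$. Integrating these sections over a ball in $\mathcal F$ gives
\[
\tfrac12e^{-H}\le C_0^{k+j}\,\omega_j\,(\alpha\sqrt{2j})^j\le C_0^k\,e^{-j}.
\]
In all cases, then, $j\le H+\log2+k\log C_0$. The subspace $\V_0=(\T_0\oplus\mathcal F)^\perp$ has the stated codimension.

For $\V\subseteq\V_0$ we have $\alpha^2P_\V\preceq\Lambda$. So $\Lambda^{1/2}g$ has the law of $\alpha P_\V g$ plus an independent centred Gaussian vector, and Jensen's inequality gives
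\[
\alpha\,\E\|P_\V g\|_{\X-b}\le\E\|\Lambda^{1/2}g\|_{\X-b}.
\]
The right-hand side is at most $\E\|\Lambda^{1/2}g\|_{K-b}$. This is at most $C\log D$, by Theorem~\ref{thm:M} applied to the isotropic image of $K-b$ in $\T_0^\perp$.

Now let $\X=\{x:\ip{a_i}{x}\le\beta_i,\ i\le m\}$. Theorem~\ref{thm:classical}(a) gives $b+\Lambda^{1/2}B\subseteq K\subseteq\X$, so $|\Lambda^{1/2}a_i|\le\beta_i-\ip{a_i}{b}$. The gauge $\|\Lambda^{1/2}g\|_{\X-b}$ is the maximum of $0$ and the variables
\[
\frac{\ip{\Lambda^{1/2}a_i}{g}}{\beta_i-\ip{a_i}{b}},\qquad \Lambda^{1/2}a_i\ne0.
\]
These are centred Gaussians of variance at most one, so the expected gauge is at most $\sqrt{2\log(m+1)}\le C\sqrt{\log m}$.
\end{proof}

\subsection{Success for a minimizer of given depth}

\begin{theorem}\label{thm:depth}
Suppose that Assumption~\ref{ass} holds, and that \eqref{P} has a global minimizer $x^*$ with $\depth_\T(x^*)\ge e^{-L}$, where $L\ge1$. Let $t\ge0$ and let $\ell$ be as in \eqref{eq:ell}. If
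\[
\sqrt d\ge\sqrt{d_e}+C\ell L+t,
\]
then \eqref{RP} with the matched embedding is successful with probability at least $1-e^{-t^2/2}$.
\end{theorem}

\begin{proof}
Take $\X$ isotropic. We first find a large cap whose barycentre lies in $G(x^*)$, by the construction that underlies zonoid depth \cite{KM}. For $\theta\in\T$, let
\[
\Psi(\theta)=\int\max\{0,1+\ip{\theta}{x-x^*}\}\,d\mu(x).
\]
This function is convex, and it is differentiable because hyperplanes are $\mu$-null. It dominates $\int\max\{0,\ip{\theta}{x-x^*}\}\,d\mu$, which is continuous, positively homogeneous, and positive for $\theta\neq0$ since the depth is positive. Thus $\Psi$ is coercive and has a minimizer $\theta$.

Let $K=\{x\in\X:1+\ip{\theta}{x-x^*}\ge0\}$, with barycentre $b$. The condition $\nabla\Psi(\theta)=0$ reads $P_\T(b-x^*)=0$, so $b\in G(x^*)$. Also $K$ contains $\{x\in\X:\ip{\theta}{x-x^*}\ge0\}$, so $\mu(K)\ge e^{-L}$. If $b\ne0$, Theorem~\ref{thm:classical}(b) applied to $K$ gives $\mu\{\ip{x}{b/|b|}\ge|b|\}\ge e^{-L-1}$. Theorem~\ref{thm:classical}(c) then gives $|b|\le CL$.

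Apply Lemma~\ref{lem:thin} to $K$ with $\T_0=\{0\}$ and $H=L$. The subspace $\V=\V_0\cap\T^\perp$ has codimension $n\le d_e+CL$. The gauges of $G(x^*)-b$ and $\X-b$ agree on $\V$, and so
\[
1+\sqrt n+|b|\,\E\|P_\V g\|_{G(x^*)-b}\le\sqrt{d_e}+C\ell L.
\]
By Lemma~\ref{lem:hit}, the embedding meets $G(x^*)$ with the stated probability.
\end{proof}

\subsection{Success for almost all positions of the minimizer}

Most points of $\X$ can have depth exponentially small in $d_e$, as they do in the box with an aligned $\T$. For such points Theorem~\ref{thm:depth} is quadratic in $d_e$. To obtain a nearly linear bound, we work with the barycentre of the fibre itself.

\begin{lemma}\label{lem:bary}
Let $\X$ be isotropic and $L\ge1$, and put $H=d_e\log D+L$. For all $x\in\X$ outside a set of $\mu$-measure at most $e^{-L}$, the fibre $G(x)$ and its barycentre $b(x)$ satisfy
\begin{align}
\vol_{D-d_e}(G(x))&\ge e^{-CH}\vol_D(\X),\label{eq:fibvol}\\
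|b(x)|&\le C\big(\sqrt H\log D+L\sqrt{\log D}\big).\label{eq:fibbar}
\end{align}
\end{lemma}

\begin{proof}
Write $k=d_e$, and set
\[
\phi_0=\frac{e^{-L}}{2(D+1)^k\omega_k},\qquad
\beta=\frac{\phi_0\,\omega_k}{20D^k}=\frac{e^{-L}}{40(D(D+1))^k}.
\]
Both numbers are at least $e^{-CH}$.

\emph{Step 1: most fibres are large.} The projection of $\mu$ onto $\T$ has density $\phi(P_\T x)=\vol_{D-k}(G(x))/\vol_D(\X)$. By Theorem~\ref{thm:classical}(a), it is supported in a ball of radius $D+1$. Hence
\begin{equation}\label{eq:good1}
\phi(P_\T x)\ge\phi_0
\end{equation}
outside a set of measure at most $\phi_0(D+1)^k\omega_k=e^{-L}/2$. This gives \eqref{eq:fibvol}.

\emph{Step 2: trimming the heavy tails of $\X$.} Let $\theta_1,\dots,\theta_N$ be unit vectors, with $N\le1/\beta$. The function $h(x)=\max_i|\ip{\theta_i}{x}|$ is a $1$-Lipschitz seminorm, and Theorem~\ref{thm:EL}(b) gives
\[
\int h\,d\mu\le C\log D\,\sqrt{2\log(2N)}\le C\sqrt H\log D.
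\]
By Theorem~\ref{thm:EL}(a), we can therefore choose
\[
r=C\big(\sqrt H\log D+L\sqrt{\log D}\big)\ge1
\]
such that every union of at most $1/\beta$ half-spaces $\{\ip{\theta}{x}>r\}$, $|\theta|=1$, has measure at most $e^{-L}/20$.

Start from $\Omega=\X$. While some such half-space meets $\Omega$ in measure greater than $\beta$, remove it from $\Omega$. This stops after fewer than $1/\beta$ removals. The final $\Omega$ is compact and convex, and it contains $B$ because $B\subseteq\X$ and $r\ge1$. Moreover,
\begin{equation}\label{eq:trim}
\mu(\X\setminus\Omega)\le\frac{e^{-L}}{20},\qquad
\mu(\Omega\cap\{\ip{\theta}{x}>r\})\le\beta\quad\text{for every unit vector }\theta.
\end{equation}
By Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:good2}
\vol_{D-k}(G(x)\setminus\Omega)\le\tfrac1{10}\vol_{D-k}(G(x))
\end{equation}
outside a set of measure at most $e^{-L}/2$.

\emph{Step 3: a distant barycentre would leave a heavy tail.} Let $x$ satisfy \eqref{eq:good1} and \eqref{eq:good2}, and write $G=G(x)$ and $b=b(x)$. Suppose that $|b|>2r+1$. Put $\theta=b/|b|$ and
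\[
S=\{x'\in G\cap\Omega:\ip{\theta}{x'}\ge|b|\}.
\]
Theorem~\ref{thm:classical}(b) and \eqref{eq:good2} show that $S$ occupies at least a fraction $1/e-1/10>1/4$ of $G$. Thicken it to
\[
S'=\Big(1-\frac1D\Big)S+\frac1D(B\cap\T).
\]
By convexity, $S'\subseteq\Omega$. Every $x'\in S'$ has $\ip{\theta}{x'}\ge|b|/2-1/2>r$. Since $S$ lies in a translate of $\T^\perp$, the set $S'$ is an orthogonal product. Using $(1-1/D)^{D-k}\ge1/e$, we obtain
\[
\mu(S')=\Big(1-\frac1D\Big)^{D-k}\,\frac{\vol_{D-k}(S)}{\vol_D(\X)}\,\frac{\omega_k}{D^k}\ge\frac{\phi_0\,\omega_k}{4eD^k}>\beta.
\]
This contradicts \eqref{eq:trim}. Hence $|b|\le2r+1$, which is \eqref{eq:fibbar}.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $L\ge1$ and let $\ell$ be as in \eqref{eq:ell}. If
\begin{equation}\label{eq:main}
d\ge C\ell^2\,(d_e\log^3D+L^2\log D),
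\end{equation}
then the matched embedding is $L$-covering for $\T$ with probability at least $1-e^{-L}$. In particular, $d\ge C(d_e\log^5D+L^2\log^3D)$ suffices for every convex body.
\end{theorem}

\begin{proof}
Take $\X$ isotropic. Put $L'=2L+1$ and $H=d_e\log D+L'$, and fix $x$ satisfying the conclusions of Lemma~\ref{lem:bary} at level $L'$. Apply Lemma~\ref{lem:thin} with $K=G(x)$ and $\T_0=\T$. It gives a subspace $\V\subseteq\T^\perp$ of codimension $n\le CH$ with $\E\|P_\V g\|_{G(x)-b(x)}\le C\ell$. For $t=\sqrt{2L'}$, the bound \eqref{eq:fibbar} yields
\[
\big(1+\sqrt n+C\ell\,|b(x)|+t\big)^2\le C\ell^2\,(d_e\log^3D+L\log^2D+L^2\log D).
\]
The middle term can be absorbed, since $2L\log^2D\le\log^3D+L^2\log D$. So, under \eqref{eq:main}, Lemma~\ref{lem:hit} shows that $E$ misses $G(x)$ with probability at most $e^{-L'}$.

The remaining points $x$ have measure at most $e^{-L'}$. By Fubini's theorem,
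\[
\E\,\mu(\X\setminus\cR(E))\le2e^{-L'}\le e^{-2L},
\]
and Markov's inequality gives $\prob[\mu(\X\setminus\cR(E))\ge e^{-L}]\le e^{-L}$.
\end{proof}

\begin{rem}
Rough estimates of the barycentre and covariance are enough. In isotropic coordinates, let $E=p+\range(M\Gamma)$, where $|p|\le1$ and the singular values of $M$ lie in $[1/2,2]$. Apply Lemma~\ref{lem:hit} to the set $M^{-1}(G-p)$, the point $M^{-1}(b-p)$ and the subspace $M^{-1}\V$. The new point has norm at most $2(|b|+1)$. Since $MP_{M^{-1}\V}M^T\preceq4P_\V$, the expected gauge at most doubles. Theorems~\ref{thm:depth} and~\ref{thm:main} thus hold with larger constants. Such estimates come from sampling $\X$ \cite{KLS2}, and they cost no evaluations of $f$.
\end{rem}

\subsection{Global convergence of X-REGO under convex constraints}

The X-REGO algorithm \cite{CMO1} solves a sequence of reduced problems and keeps the best point found. We write $x^K_{opt}$ for that point after $K$ embeddings. Its convergence argument now gives a rate free of $D$ on every convex body.

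\begin{corollary}\label{cor:xrego}
Suppose that Assumption~\ref{ass} holds. Let $0<\lambda<\epsilon$, and let $L\ge1$ satisfy $\mu\{f\le f^*+\epsilon-\lambda\}\ge e^{-L}$. Run X-REGO with matched embeddings satisfying \eqref{eq:main}, each drawn independently of the past. Suppose that, given the past and the current embedding, the subproblem solver returns a feasible point within $\lambda$ of the reduced minimum value with probability at least $\rho$. Then
\[
\prob[f(x^K_{opt})\le f^*+\epsilon]\ge1-(1-\rho/2)^K.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:meaning}(a), each reduced problem is $(\epsilon-\lambda)$-successful with conditional probability at least $1-1/e>1/2$. Each iteration therefore returns an $\epsilon$-minimizer with conditional probability at least $\rho/2$. Multiplying the conditional failure bounds proves the claim.
\end{proof}

\section{Lower bounds for arbitrary embeddings}\label{sec:lower}

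We now allow the embedding to have any distribution. Both of our lower bounds exhibit a family of large caps, most of which are missed by any one low-dimensional affine subspace.

\begin{definition}\label{def:hard}
Let $L\ge1$. A convex body $\X=-\X$ is \emph{$(d,L)$-hard} if there is a random vector $v$ such that
\begin{enumerate}
\item[(i)] $\mu\{x:\ip{v}{x}\ge2\}\ge e^{-L}$ for every value of $v$;
\item[(ii)] for every affine subspace $E$ of dimension at most $d$,
\[
\prob[\ip{v}{x}>1\text{ for some }x\in E\cap\X]\le1/10.
\]
\end{enumerate}
\end{definition}

The associated objectives are
\[
f_v(x)=\min\{1,\max\{0,2-\ip{v}{x}\}\}.
\]
Each has effective dimension one, values in $[0,1]$, and minimum $0$ over $\X$. Its minimizers have measure at least $e^{-L}$. Those with $\ip{v}{x^*}=2$ also have depth at least $e^{-L}$, since the half-space $\{\ip{v}{x}\le2\}$ has measure at least $1/2$. Thus $f_v$ is covered by both Theorem~\ref{thm:depth} and Corollary~\ref{cor:xrego}.

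Hardness also applies to methods that choose several embeddings adaptively.

\begin{lemma}\label{lem:adaptive}
Let $\X$ be $(d,L)$-hard. Consider a randomized method that chooses affine subspaces $E_1,E_2,\dots$ in turn, and whose only information about $f$ is its restriction to each chosen set $E_k\cap\X$. Suppose that $\sum_k(\dim E_k+1)\le d+1$ on every run. Then there is a value of $v$ such that, with probability at least $9/10$, $f_v$ equals $1$ on all the sets $E_k\cap\X$ that the method chooses.
\end{lemma}

\begin{proof}
Fix the internal randomness and run the method on the constant function $1$. The chosen subspaces lie in one affine subspace $E$ of dimension at most $d$. By (ii), $f_v=1$ on $E\cap\X$ with probability at least $9/10$, and in that case the run on $f_v$ is identical. Averaging over the internal randomness and applying Fubini's theorem gives the required value of $v$.
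\end{proof}

\subsection{Necessity of the quadratic dependence on \texorpdfstring{$L$}{L}}

\begin{theorem}\label{thm:quad}
For all $D\ge C$ and $L\ge C$, there is a centrally symmetric polytope in $\R^D$ that is $(d,L)$-hard for every $d\le c\min\{D,\,L^2/\log L\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

Let $d^*(D,d_e,L)$ be the least $d$ with the following property. For every convex body in $\R^D$, there is a random affine subspace of dimension at most $d$ which, for each fixed $d_e$-dimensional $\T$, is $L$-covering with probability at least $1/2$.

\begin{corollary}\label{cor:optimal}
For $D\ge3$, $1\le d_e<D$ and $L\ge1$,
\[
c\min\Big\{D,\ d_e+\frac{L^2}{\log(2L)}\Big\}\le d^*(D,d_e,L)\le C\min\{D,\ d_e\log^5D+L^2\log^3D\}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and from the choice $E=\R^D$.

If $\dim E<d_e$, then $\cR(E)$ is a null set, so $d^*\ge d_e$. This proves the lower bound when $D$ or $L$ is below the constant in Theorem~\ref{thm:quad}. Otherwise take the polytope from that theorem, and any random $E$ of dimension at most $c\min\{D,L^2/\log L\}$. By (ii) and Fubini's theorem, some fixed $v$ has $\ip{v}{x}\le1$ on $E\cap\X$ with probability at least $9/10$. Let $\T$ be any $d_e$-dimensional subspace containing $v$. On that event $\cR(E)$ misses the cap in (i), so $E$ is not $L$-covering. The larger of the two lower bounds is at least their average, which gives the claim.
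\end{proof}

\subsection{Necessity of a dependence on the ambient dimension}

\begin{theorem}\label{thm:logD}
Let $D\ge C$ and $2\le d\le\sqrt D$. There is a centrally symmetric polytope in $\R^D$, with at most $CDd\log d$ facets, that is $(d,L)$-hard for
\[
L=C\Big(1+\frac{d}{\log D}\Big)\log d.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:logD}.
\end{proof}

\begin{rem}
For $d\le\log D$, the polytope has $D\,\mathrm{polylog}(D)$ facets and $L\le C\log d$. Hence, for large $L$, an embedding dimension that works for all $D$ must be at least $e^{cL}$. Exponential dimension is also trivially enough for any one objective: the affine hull of $\lceil3e^L\rceil$ independent uniform points of $\X$ meets a given set of measure $e^{-L}$ with probability at least $1-e^{-3}$. A dimension independent of $D$ can therefore improve only polynomially on the sample size of random search. Allowing logarithmic factors in $D$ brings the dependence on $L$ down to $L^2$.
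\end{rem}

\begin{rem}
Taking $d=\lfloor\log D\rfloor$ gives $L=O(\log\log D)$, on a polytope with $\log m=\Theta(\log D)$. In the bound $O(d_e+L^2\log m)$ of Theorem~\ref{thm:depth}, the factor $\log m$ thus cannot be replaced by $(\log m)^{1-\gamma}$ for any $\gamma>0$. This remains true if one changes the embedding and replaces $L^2$ by any polynomial in $L$.
\end{rem}

\section{Conclusions and future work}\label{sec:concl}

Random embeddings retain their ability to reduce dimension under arbitrary convex constraints, provided that a small fraction of the domain may be given up. When that fraction is $e^{-L}$, the worst-case dimension is $\min\{D,d_e+L^2\}$ up to logarithmic factors. A Gaussian embedding attains it using only the first two moments of the domain.

Our results concern the dimension of the reduced problem. They do not bound the cost of solving it, and $L$ may have to grow with $D$ when the good points are confined to a corner. We have not determined the correct powers of $\log D$. The polytope in Theorem~\ref{thm:quad} is built from its vertices, with no control on its number of facets. We leave open whether every polytope with $m$ facets admits an $L$-covering random embedding, possibly non-Gaussian, of dimension $(d_e+L)\,\mathrm{polylog}(m)$.

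\appendix

\section{Technical results}\label{app:tools}

\subsection{Gaussian vectors and matrices}

\begin{theorem}[Gordon \cite{Gordon}]\label{thm:gordon}
Let $S$ be a non-empty closed subset of the unit sphere of $\R^D$, and let $\Gamma$ be a $D\times d$ Gaussian matrix. If $t\ge0$ and $\sqrt d\ge1+\E\sup_{u\in S}\ip{u}{g}+t$, then $\prob[S\cap\ker(\Gamma^T)\ne\emptyset]\le e^{-t^2/2}$.
\end{theorem}

This form combines Gordon's bound $\E\min_{u\in S}|\Gamma^Tu|\ge\sqrt{d-1}-\E\sup_{u\in S}\ip{u}{g}$ with part (a) below.

\begin{theorem}[see \cite{Vershynin} for (a)--(c) and \cite{Sidak} for (d)]\label{thm:gauss}\leavevmode
\begin{enumerate}
\item[(a)] If $h$ is $a$-Lipschitz and $t\ge0$, then each of the events $h(g)\ge\E h(g)+t$ and $h(g)\le\E h(g)-t$ has probability at most $e^{-t^2/(2a^2)}$.
\item[(b)] (Sudakov) There is a universal $c_0>0$ such that any $x_1,\dots,x_N$ at mutual distance at least $\delta$ satisfy $\E\max_j\ip{g}{x_j}\ge c_0\delta\sqrt{\log N}$.
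\item[(c)] For $m\ge D$, all singular values of an $m\times D$ Gaussian matrix are within $2\sqrt D$ of $\sqrt m$ with probability at least $1-2e^{-D/2}$.
\item[(d)] For any vectors $a_1,\dots,a_m$, we have $\prob[\max_i|\ip{a_i}{g}|\le1]\ge\prod_i\prob[|\ip{a_i}{g}|\le1]$.
\end{enumerate}
\end{theorem}

We also use two elementary bounds. Any subset of the unit ball of a $k$-dimensional normed space contains an $\eta$-net of itself with at most $(1+2/\eta)^k$ points. If $u$ is uniform on the unit sphere of $\R^n$ and $|w|\le1$, then $\prob[|\ip{u}{w}|>\tau]\le2e^{-n\tau^2/2}$.

\subsection{Isotropic convex bodies}

In this subsection, $K\subset\R^n$ is a convex body with barycentre $0$ and identity covariance, and $X$ is uniform on $K$.

\begin{theorem}[\cite{KLS}, \cite{Grunbaum} and Borell's lemma; see \cite{BGVV}]\label{thm:classical}
For every unit vector $\theta$ and every $t\ge0$:
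\begin{enumerate}
\item[(a)] $B\subseteq K\subseteq(n+1)B$;
\item[(b)] $\prob[\ip{\theta}{X}\ge0]\ge1/e$;
\item[(c)] $\prob[\ip{\theta}{X}\ge t]\le Ce^{-ct}$.
\end{enumerate}
By affine invariance, (b) applies to every closed half-space whose boundary passes through the barycentre of a convex body.
\end{theorem}

\begin{theorem}[Slicing theorem; Klartag and Lehec \cite{KL}]\label{thm:slicing}
There is a universal $C_0\ge1$ such that every log-concave probability density on $\R^j$ with mean $0$ and identity covariance is bounded by $C_0^j$. Consequently, $\vol_{n-j}(K\cap F)\le C_0^j\vol_n(K)$ for every affine subspace $F$ of codimension $j$.
\end{theorem}

The equivalence of this functional form with the slicing theorem for bodies is classical \cite{BGVV}. The second sentence is the first applied to a $j$-dimensional marginal of $X$.

\begin{theorem}[Klartag \cite{Klartag}; Eldan and Lehec \cite{EL}]\label{thm:EL}\leavevmode
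\begin{enumerate}
\item[(a)] If $h$ is $1$-Lipschitz and $t\ge0$, then
\[
\prob[h(X)\ge\E h(X)+t]\le C\exp\big(-ct/\sqrt{\log(n+1)}\big).
\]
\item[(b)] If $h$ is a seminorm, then $\E h(X)\le C\log(n+1)\,\E h(g)$.
\end{enumerate}
\end{theorem}

Klartag bounds the Poincar\'e constant of every isotropic log-concave vector $Y$ in $\R^n$ by $C\log(n+1)$, and (a) is the standard consequence. Eldan and Lehec prove (b) with the factor $C\tau_n\sqrt{\log(n+1)}$. Here $\tau_n$ is the supremum of the Frobenius norm of $M=\E[\ip{\theta}{Y}YY^T]$ over such $Y$ and unit vectors $\theta$. The Poincar\'e bound gives $\|M\|_F^2\le\sqrt{\operatorname{Var}(Y^TMY)}\le C\sqrt{\log(n+1)}\,\|M\|_F$, so $\tau_n\le C\sqrt{\log(n+1)}$.

\begin{theorem}[$M$-estimate; Bizeul and Klartag \cite{BK}]\label{thm:M}
Whether or not $K$ is symmetric, $\E\|g\|_K\le C\log(n+1)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

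Let $n$ be the largest even integer not exceeding $\min\{D,L^2/(9800\log L)\}$. Taking the constant $C$ in the theorem large makes $n$ as large as we need. Since $n\le L^2$, we have $70\sqrt{n\log n}\le L$.

We construct an $(n/2-1,L)$-hard polytope $K\subset\R^n$. The product $\X=K\times[-1,1]^{D-n}$ is then $(n/2-1,L)$-hard as well. Indeed, pad $v$ with zeros, and note that projecting an affine subspace onto the first factor does not increase its dimension.

\subsubsection*{Step 1: vectors that stay nearly orthogonal under projection}

Let $N=n^3$ and $\tau=\sqrt{8(\log n)/n}$. Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere of $\R^n$. Fix an orthogonal projector $\Pi$ of rank $n/2$. Call an index $i$ \emph{bad for $\Pi$} if $|\Pi u_i|^2<1/3$, or if
\begin{equation}\label{eq:bad}
\max\{|\ip{u_i}{u_j}|,\ |\ip{u_i}{\Pi u_j}|\}>\tau
\end{equation}
for some $j\ne i$. Define \emph{left-bad} and \emph{right-bad} in the same way, with $j<i$ and $j>i$ respectively. Every bad index is left-bad or right-bad.

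The variable $|\Pi u_i|^2$ has mean $1/2$ and variance $1/(2n+4)$, so it is below $1/3$ with probability at most $18/n$. For a fixed $u_j$, the event \eqref{eq:bad} has probability at most $4n^{-4}$. Given $u_1,\dots,u_{i-1}$, the index $i$ is therefore left-bad with probability at most $22/n\le1/100$. The number of left-bad indices is thus stochastically dominated by a binomial variable with parameters $N$ and $1/100$. Reversing the order gives the same for right-bad indices. By Hoeffding's inequality,
\[
\prob[\text{more than $N/10$ indices are bad for }\Pi]\le2e^{-2N/625}.
\]

Let $\mathcal N$ be a $(1/n)$-net, in the operator norm, of the orthogonal projectors of rank $n/2$, with at most $(1+2n)^{n^2}$ elements. For large $n$ we have $2(1+2n)^{n^2}e^{-2n^3/625}<1$. We can therefore fix $u_1,\dots,u_N$ that span $\R^n$ and have at most $N/10$ bad indices for each $\Pi\in\mathcal N$. Define
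\[
K=\conv\{\pm u_1,\dots,\pm u_N\},\qquad v=\frac{u_I}{6\tau},
\]
where $I$ is uniform on $\{1,\dots,N\}$.

\subsubsection*{Step 2: every section stays far from most vertices}

An affine subspace of dimension at most $n/2-1$ lies in a linear subspace $E$ of dimension $n/2$. Let $\Pi_0=P_{E^\perp}$, and choose $\Pi\in\mathcal N$ within $1/n$ of it. Let $i$ be an index that is not bad for $\Pi$. Then $\ip{u_i}{\Pi_0u_i}\ge1/3-1/n\ge1/4$, and we may define
\[
w=u_i-\frac{\Pi_0u_i}{\ip{u_i}{\Pi_0u_i}}.
\]
We have $\ip{w}{u_i}=0$, and $|\ip{w}{u_j}|\le\tau+4(\tau+1/n)\le6\tau$ for $j\ne i$. Hence $\ip{w}{x}\le6\tau$ on $K$. Since $w-u_i\in E^\perp$, it follows that $\ip{u_i}{x}\le6\tau$ on $K\cap E$. This holds for at least nine tenths of the indices, which proves (ii) of Definition~\ref{def:hard}.

\subsubsection*{Step 3: the caps are large}

Put $s=12\tau\le1/2$. For each $i$, convexity gives
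\[
su_i+(1-s)\{x\in K:\ip{u_i}{x}\ge0\}\subseteq\{x\in K:\ip{u_i}{x}\ge12\tau\}.
\]
By the symmetry of $K$, the set on the left has relative volume
\[
\tfrac12(1-s)^n\ge\tfrac12e^{-2sn}\ge e^{-70\sqrt{n\log n}}\ge e^{-L}.
\]
This proves (i).\hfill$\Box$

\section{Proof of Theorem~\ref{thm:logD}}\label{app:logD}

Let $s=d+1$ and $m=\lceil C_1Ds\log s\rceil$, where $C_1$ is a large universal constant. Let $M$ be an $m\times D$ Gaussian matrix with rows $a_1,\dots,a_m$, and put
\[
\X=\{x\in\R^D:|\ip{a_i}{x}|\le1,\ i=1,\dots,m\}.
\]
For large $D$ we have $m\le D^2$. By Theorem~\ref{thm:gauss}(a) and (c), with probability at least $3/4$,
\begin{equation}\label{eq:sv}
\tfrac12\sqrt m\,|x|\le|Mx|\le2\sqrt m\,|x|\quad\text{for all }x,\qquad\max_i|a_i|\le2\sqrt D.
\end{equation}
On this event $\X\subseteq2B$, so $\X$ is a polytope with at most $2m$ facets. For a bounded set $S$, write $w(S)=\E\sup_{x\in S}|\ip{g}{x}|$.

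\subsubsection*{Step 1: small low-dimensional subsets have bounded width}

We claim that $M$ can be chosen so that \eqref{eq:sv} holds and
\begin{equation}\label{eq:small}
w(S)\le7\quad\text{whenever $S\subseteq\X$ has at most $D$ points and $\dim\operatorname{span}S\le s$.}
\end{equation}

Put $\eta=1/(12\sqrt s)$. Take an $\eta$-net, in the operator norm, of the $D\times s$ matrices with orthonormal columns. Take also an $\eta$-net of the ball of radius $2$ in $\R^s$. A \emph{model} is a set $S'=\{Q'y_1',\dots,Q'y_D'\}$, with $Q'$ in the first net and all $y'_j$ in the second. There are at most $(3/\eta)^{Ds}(5/\eta)^{Ds}=(2160s)^{Ds}$ models.

Suppose that a model has $w(S')>6$. The function $a\mapsto\max_{x\in S'}|\ip{a}{x}|$ is $2$-Lipschitz. By Theorem~\ref{thm:gauss}(a), each row of $M$ satisfies
\begin{equation}\label{eq:row}
\max_{x\in S'}|\ip{a_i}{x}|\le2
\end{equation}
with probability at most $e^{-2}<1/4$. By Hoeffding's inequality, half or more of the rows do so with probability at most $e^{-m/8}$. For large $C_1$ we have $(2160s)^{Ds}e^{-m/8}\le1/4$. We can thus fix $M$ satisfying \eqref{eq:sv} such that every model for which half or more of the rows obey \eqref{eq:row} has $w(S')\le6$.

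Let $S$ be as in \eqref{eq:small}. Repeating points if necessary, write $S=\{Qy_1,\dots,Qy_D\}$, where $Q$ has $s$ orthonormal columns and $|y_j|\le2$. Let $S'$ be the model formed by nearest net points. For every $a\in\R^D$ and every $j$,
\[
|\ip{a}{Qy_j-Q'y_j'}|\le\Delta(a):=2|(Q-Q')^Ta|+\eta\,|Q'^Ta|.
\]
By \eqref{eq:sv},
\[
\Big(\sum_i\Delta(a_i)^2\Big)^{1/2}\le2\|M(Q-Q')\|_F+\eta\|MQ'\|_F\le6\eta\sqrt{ms}=\frac{\sqrt m}{2}.
\]
So at least three quarters of the rows have $\Delta(a_i)\le1$. These rows obey \eqref{eq:row}, because $S\subseteq\X$. Therefore $w(S')\le6$, and $w(S)\le6+\E\Delta(g)\le6+3\eta\sqrt s\le7$. This proves \eqref{eq:small}.

\subsubsection*{Step 2: every low-dimensional section has small width}

Let $E$ be a linear subspace of dimension at most $s$, and put $\delta=8/(c_0\sqrt{\log D})$. By Theorem~\ref{thm:gauss}(b) and \eqref{eq:small}, the section $\X\cap E$ does not contain $D$ points at mutual distance at least $\delta$. A maximal $\delta$-separated subset $S$ of it therefore has fewer than $D$ points, and $\X\cap E\subseteq S+\delta(B\cap E)$. Using \eqref{eq:small} again,
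\begin{equation}\label{eq:W}
w(\X\cap E)\le W:=7+\delta\sqrt s,\qquad\text{where } W^2\le C\Big(1+\frac d{\log D}\Big).
\end{equation}

\subsubsection*{Step 3: many directions have large caps}

We first bound the volume of $\X$ from below, as in \cite{Gluskin2}. Put $\kappa=\sqrt{2\log(4m/D)}$ and $\sigma=1/(2\kappa\sqrt D)$. Theorem~\ref{thm:gauss}(d) and \eqref{eq:sv} give
\[
\prob[\sigma g\in\X]\ge(1-2e^{-\kappa^2/2})^m=\Big(1-\frac D{2m}\Big)^m\ge e^{-D}.
\]
The density of $\sigma g$ is at most $(2\pi\sigma^2)^{-D/2}$, so $\vol_D(\X)\ge e^{-D}(2\pi\sigma^2)^{D/2}$. It follows that every ball of radius
\[
r=e^{-4}\sigma\sqrt D=\frac{e^{-4}}{2\kappa}\ge\frac c{\sqrt{\log d}}
\]
has $\mu$-measure at most $e^{-5D/2}$.

Let $N$ be the least integer with $c_0r\sqrt{\log N}\ge50W$. Then
\begin{equation}\label{eq:N}
\log(8N)\le C\Big(1+\frac d{\log D}\Big)\log d.
\end{equation}
Since $d\le\sqrt D$ and $D$ is large, $N\le e^D$. Draw $x_1,\dots,x_N$ from $\mu$, independently of each other and of $g$. They are at mutual distance at least $r$ with probability at least $1-e^{-D/2}$. When they are, $\max_j|\ip{g}{x_j}|$ is a $2$-Lipschitz function of $g$ with mean at least $50W$, by Theorem~\ref{thm:gauss}(b). As $W\ge7$, Theorem~\ref{thm:gauss}(a) yields
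\begin{equation}\label{eq:joint}
\prob\big[\max_j|\ip{g}{x_j}|\ge40W\big]\ge3/4,
\end{equation}
where the probability is over both $g$ and the points.

Let $\mathcal A$ be the set of $a\in\R^D$ with $\mu\{x:\ip{a}{x}\ge40W\}\ge1/(8N)$. Given any $g\notin\mathcal A$, the symmetry of $\X$ and a union bound show that the event in \eqref{eq:joint} has probability at most $1/4$. Hence $\prob[g\in\mathcal A]\ge1/2$.

\subsubsection*{Conclusion}

Let $v=g/(20W)$, with $g$ conditioned to lie in $\mathcal A$. Property (i) of Definition~\ref{def:hard} holds for the stated $L$, by the definition of $\mathcal A$ and \eqref{eq:N}. An affine subspace of dimension at most $d$ lies in a linear subspace $E$ of dimension at most $s$. By \eqref{eq:W} and Markov's inequality,
\[
\prob\Big[\sup_{x\in\X\cap E}\ip{v}{x}>1\Big]\le\frac{1}{\prob[g\in\mathcal A]}\cdot\frac{w(\X\cap E)}{20W}\le\frac1{10}.
\]
This is property (ii).\hfill$\Box$

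\end{document}
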